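\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{url,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Y}{\mathbf{Y}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Convergence Proof for Matched Spectrum Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the matched auction of Palguna, Love and Pollak, non-strategic users
reveal constant bids one bit at a time, over binary symmetric channels with
noiseless feedback. The main theorem about this scheme concerns independent
bids that are uniform on $[0,1]$, a known cross-over probability other than
$1/2$, and a price discount $h>0$. It states that the highest bidder wins with
probability tending to one, and that the revenue converges in probability to
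the highest bid minus $h$. The original proof depends on the convergence
theory of posterior matching. We give a self-contained proof based on one
observation: the received bits, written as signs, are orthonormal, and the
coefficients of a bid along them are a constant multiple of the auctioneer's
mean absolute errors. Bessel's inequality then forces these errors to zero.
A separate short argument shows that, over the same channels, the auction
converges almost surely for every fixed vector of bids in $[0,1]$.
\end{abstract}

\section{Introduction}
Bidders in a secondary spectrum market may have to reach the auctioneer through
control channels that are both slow and noisy. For this situation, Palguna,
Love and Pollak~\cite{PaLoPo14} introduced \emph{matched auctioning}. In every
round, each user reports on which side of the current estimate its bid lies.
The auctioneer, or clearing authority (CA), then revises its estimates and
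offers the spectrum to the user who appears to bid the most. The main
theoretical result of their paper~\cite[Proposition~2]{PaLoPo14} is that the
allocation is asymptotically correct, and that the revenue approaches the
highest bid less a fixed discount.

The difficulty in this result is to show that the CA's estimate, which is the
posterior median, converges to the bid. The proof in~\cite{PaLoPo14} takes this
step from the work of Shayevitz and Feder on posterior matching, a framework
that contains Horstein's feedback scheme~\cite{Ho63}. That work treats the
posterior as an iterated function system on a space of distribution functions,
and establishes contraction properties for it~\cite{ShFe11}. A simpler analysis
appears in~\cite{ShFe16}, but it relies on random shifts that the auction does
not use.

Horstein's scheme has also been studied under the name of probabilistic
bisection. Waeber, Frazier and Henderson~\cite{WaFrHe13} prove that the mean
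absolute error decays geometrically, by controlling the posterior mass on
either side of each threshold. Geometric convergence to a fixed target is
proved in~\cite{FrHeWa19} for a variant with conservative updates, and the
recent paper~\cite{ICML26} obtains a geometric rate by following the
oscillations of the queries. The consistency proof closest to ours is that of
Tsiligkaridis, Sadler and Hero~\cite{TsSaHe15}, which covers networks of agents.
It starts from the Bayesian update, uses martingale convergence to drive the
posterior distribution function to $0$ or $1$ at each threshold, and then
identifies the limit.

These papers deliver rates or generality that the auction theorem does not
need, and they all follow the evolution of the posterior distribution. In this
paper, we prove the theorem without computing any posterior. The only
property of the estimate that we use is that the bid is equally likely to lie
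on either side of it. Section~\ref{sec:setup} describes the model, and our
contributions are arranged as follows.

{\bf Convergence by orthogonality:} Section~\ref{sec:main} contains the whole
proof of the theorem of~\cite{PaLoPo14}, for uniform bids and binary symmetric
channels with cross-over probability $p\neq1/2$. The convergence of the
estimates comes from one inner product and Bessel's inequality. No update
equations, contraction estimates or martingale limit theorems are needed.

{\bf Matched auctioning with fixed bids:} The theorem averages over the bids,
but the argument in~\cite{PaLoPo14} also asserts convergence for each
realization of them. Section~\ref{sec:fixed} proves this stronger statement for
the same channels, with almost sure convergence and with ties allowed. The
proof in Section~\ref{sec:main} does not depend on it. We conclude in
Section~\ref{sec:conclusion}.

\section{System set-up and the matched auction scheme}
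\label{sec:setup}
We work in the continuous-price model used for the convergence analysis
in~\cite{PaLoPo14}.

\subsection{Bids and channels}
There are $N$ non-strategic users, whose bids $B_1,\ldots,B_N$ are independent,
uniform on $[0,1]$, and constant in time. The largest bid is $B_{(N)}$.
Each user reaches the CA through a binary symmetric channel with known
cross-over probability $p$. We set $\xi_{it}=-1$ if the bit of user $i$ is
flipped in round $t$, and $\xi_{it}=1$ otherwise. These signs are independent
of each other and of the bids, and $\E\xi_{it}=1-2p$. We assume throughout that
$p\neq1/2$.\footnote{This condition is implicit in~\cite{PaLoPo14} and cannot
be dropped. For $p=1/2$ the received bits are independent of the bids, and
every estimate stays at $1/2$.}

Let $y_{it}\in\{0,1\}$ be the bit received from user $i$ in round $t$, and let
$\Y_{i,t}=(y_{i1},\ldots,y_{it})$. Before round $t$, the CA estimates $B_i$ by
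the median $M_{it}$ of its conditional distribution given $\Y_{i,t-1}$.
The history $\Y_{i,t-1}$ takes finitely many values, and conditioning on an
event of positive probability creates no atoms. Hence
\begin{equation}
\Prob\{B_i\geq M_{it}\mid\Y_{i,t-1}\}
=\Prob\{B_i<M_{it}\mid\Y_{i,t-1}\}=\tfrac12 .
\label{eq:median}
\end{equation}

\subsection{One round of the auction}
Round $t=1,2,\ldots$ consists of three steps.
\begin{itemize}
\item User $i$ sends $1$ if $B_i\geq M_{it}$ and $0$ otherwise. The CA receives
$y_{it}$ and feeds it back without error, so that both know $M_{i,t+1}$.
\item The CA picks a winner $W_t$ that maximizes $M_{i,t+1}$ over $i$, with any
rule for ties. It asks the price $a_t=M_{W_t,t+1}-h$, where $h>0$ is fixed.
\item The winner accepts if and only if $a_t\leq B_{W_t}$. The revenue $R_t$ is
$a_t$ if the winner accepts, and $0$ otherwise.
\end{itemize}

\section{Convergence and asymptotic optimality by orthogonality}
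\label{sec:main}

\begin{lemma}
\label{lem:bessel}
In the model of Section~\ref{sec:setup}, with $p\neq1/2$, every user $i$
satisfies
\begin{equation}
\sum_{t=1}^{\infty}\bigl(\E|B_i-M_{it}|\bigr)^2\leq\frac{1}{12(1-2p)^2}.
\label{eq:bessel}
\end{equation}
In particular, $\E|B_i-M_{it}|\to0$.
\end{lemma}
\begin{proof}
We drop the index $i$ and write the received bit as a sign,
\[
S_t=2y_t-1=\xi_t\sgn(B-M_t),\qquad\text{where }\sgn(0)=1.
\]
Since $\xi_t$ is independent of $(B,\Y_{t-1})$, (\ref{eq:median}) gives
$\E[S_t\mid\Y_{t-1}]=0$. Thus $S_t$ is orthogonal to every function of
$\Y_{t-1}$, and in particular to $S_1,\ldots,S_{t-1}$ and to $M_t-\frac12$.
It follows that $S_1,S_2,\ldots$ are orthonormal, and that the coefficient of
$B-\frac12$ along $S_t$ is
\begin{equation}
c_t=\E\bigl[(B-\tfrac12)S_t\bigr]=\E\bigl[(B-M_t)S_t\bigr]
=(1-2p)\,\E|B-M_t|.
\label{eq:coefficient}
\end{equation}
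Now (\ref{eq:bessel}) is Bessel's inequality: for every $T$,
\[
0\leq\E\Bigl[\Bigl(B-\tfrac12-\sum_{t=1}^Tc_tS_t\Bigr)^2\Bigr]
=\frac1{12}-\sum_{t=1}^Tc_t^2 .\qedhere
\]
\end{proof}

\begin{proposition}[{\cite[Proposition~2]{PaLoPo14}}]
\label{prop:main}
In the model of Section~\ref{sec:setup}, with $p\neq1/2$ and any $h>0$, we have
$\Prob\{B_{W_t}=B_{(N)}\}\to1$, and $R_t\to B_{(N)}-h$ in probability.
\end{proposition}
\begin{proof}
Let $\varepsilon_t=\max_i|B_i-M_{i,t+1}|$. Let $G>0$ be the distance from
$B_{(N)}$ to the nearest strictly smaller bid, with $G=1$ if there is none.
The winner has the largest estimate, so
$B_{W_t}\geq B_{(N)}-2\varepsilon_t$. Also, $a_t$ is within $\varepsilon_t$ of
$B_{W_t}-h$. Therefore,
\begin{equation}
\varepsilon_t<\min\{h,G/2\}\quad\Longrightarrow\quad
B_{W_t}=B_{(N)},\quad a_t\leq B_{W_t},\quad
|R_t-B_{(N)}+h|\leq\varepsilon_t .
\label{eq:good}
\end{equation}
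Given $\delta>0$, take $0<\eta\leq\min\{h,\delta\}$. By (\ref{eq:good}) and
Markov's inequality,
\[
\Prob\bigl\{B_{W_t}\neq B_{(N)}\text{ or }|R_t-B_{(N)}+h|\geq\delta\bigr\}
\leq\Prob\{G\leq2\eta\}+\frac1\eta\sum_{i=1}^N\E|B_i-M_{i,t+1}|.
\]
The sum tends to zero as $t\to\infty$ by Lemma~\ref{lem:bessel}. Since $G>0$,
letting $\eta\to0$ finishes the proof.
\end{proof}

{\bf Relation to earlier arguments:} It is a standard property of posterior
matching that the channel outputs are independent~\cite{ShFe11}. Orthogonal
outputs are also central to the Schalkwijk--Kailath scheme for the Gaussian
channel~\cite{ScKa66}. Multiplying an error by its own sign is a device familiar
from the convergence proof for Dubins' binary splitting martingale~\cite{Du68},
as presented in~\cite[Section~5.3]{MoPe10}; there the splits are noiseless and
occur at conditional means. Our contribution is the use of
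(\ref{eq:coefficient}) to read all the errors of the noisy median as
coefficients of a single random variable. This replaces the
threshold-by-threshold analysis of~\cite{WaFrHe13,TsSaHe15}.

The proof in~\cite{PaLoPo14} passes through the claim that
$|B_i-M_{it}|<\delta$ with probability one after a deterministic number of
rounds. That claim fails for $0<p<1$ and $\delta<1/2$, because the posterior
density is then positive on all of $[0,1]$ after every history. The proof above
shows that the proposition itself is unaffected.

\section{Matched auctioning with fixed bids}
\label{sec:fixed}
We now let the bids be arbitrary numbers $b_1,\ldots,b_N\in[0,1]$, so that only
the channel noise is random. The scheme is unchanged, and the CA still computes
its medians from the uniform prior. We use Doob's theorem that a nonnegative
supermartingale converges almost surely to a finite
limit~\cite[Chapter~11]{Wi91}. The idea of comparing the posterior masses of two
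adjacent intervals on one side of the target appears in~\cite[Section~4]{FrHeWa19}.
Since we do not seek a rate, we can avoid the stopping times and excursion
estimates used there.

\begin{lemma}
\label{lem:fixed}
If $p\neq1/2$, then for every fixed bid $b\in[0,1]$, the corresponding medians
$M_t$ converge to $b$ almost surely.
\end{lemma}
\begin{proof}
Complementing the received bits replaces $p$ by $1-p$ and leaves the medians
unchanged. For $p=0$ the scheme is ordinary bisection, and
$|M_t-b|\leq2^{-t}$. So we may assume that $0<p<1/2$. The CA's posterior $\pi_t$
given $\Y_t$ then has a positive density on $[0,1]$.

We first show that $\limsup_t M_t\leq b$, which is trivial for $b=1$. Fix
$c\in(b,1)$ and put
\[
I=(b,c],\qquad J=(c,1],\qquad L_t=\pi_t(J)/\pi_t(I).
\]
Given $\Y_{t-1}$, a bid $v$ produces $y_t=1$ with probability $g(v)$, where
$g(v)=p$ for $v<M_t$ and $g(v)=1-p$ for $v\geq M_t$. Let $\beta$ and $\gamma$ be
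the averages of $g$ over $I$ and over $J$ with respect to $\pi_{t-1}$. Since $g$
is nondecreasing, $g(b)\leq\beta\leq\gamma$. By Bayes' rule, $L_t/L_{t-1}$
equals $\gamma/\beta$ if $y_t=1$ and $(1-\gamma)/(1-\beta)$ if $y_t=0$. In both
cases,
\begin{equation}
L_t-L_{t-1}=L_{t-1}\,(\gamma-\beta)\,\frac{y_t-\beta}{\beta(1-\beta)} .
\label{eq:increment}
\end{equation}
The actual bid is $b$, so $\E[y_t\mid\Y_{t-1}]=g(b)\leq\beta$. Hence $L_t$ is a
nonnegative supermartingale, and $L_t-L_{t-1}\to0$ almost surely.

Suppose that $M_t>c$. Then $\beta=p$. Moreover, $J$ contains $[M_t,1]$, which
has mass $1/2$ under $\pi_{t-1}$, so $L_{t-1}\geq1$ and $\gamma\geq1/2$. As
$|y_t-\beta|\geq\beta(1-\beta)$, (\ref{eq:increment}) gives
$|L_t-L_{t-1}|\geq1/2-p$. Thus, almost surely, $M_t>c$ in only finitely many
rounds. Letting $c$ decrease to $b$ along a sequence gives
$\limsup_tM_t\leq b$ almost surely.

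The bound $\liminf_tM_t\geq b$ is trivial for $b=0$. Otherwise, take
$c\in(0,b)$, $I=[c,b)$ and $J=[0,c)$, and replace $y_t$ and $g$ by $1-y_t$ and
$1-g$. The same steps show that, almost surely, $M_t<c$ in only finitely many
rounds, and we let $c$ increase to $b$.
\end{proof}

\begin{proposition}
\label{prop:fixed}
Let $p\neq1/2$ and $h>0$, and fix any bids $b_1,\ldots,b_N\in[0,1]$. Almost
surely, a highest bidder wins and accepts in all but finitely many rounds, and
$R_t\to\max_ib_i-h$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:fixed} gives $\varepsilon_t\to0$ almost surely, and the
implication (\ref{eq:good}) holds for every vector of bids.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For non-strategic users with constant uniform bids and $p\neq1/2$, we have
derived the asymptotic optimality of matched auctioning from the definition of
the median and Bessel's inequality. One supermartingale extends the conclusion
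to every fixed vector of bids. The bound (\ref{eq:bessel}) is an equality for
$p=0$, where $\E|B_i-M_{it}|=2^{-t-1}$. It does not, however, yield the
geometric rate known from~\cite{WaFrHe13}. The variants for strategic users,
multiple units and drifting bids, which are evaluated by simulation
in~\cite{PaLoPo14}, are not treated here.

\begin{thebibliography}{99}
\bibitem{PaLoPo14}
D.~Palguna, D.~J. Love, and I.~Pollak, ``Secondary spectrum auctions for markets
with communication constraints,'' arXiv:1412.7250, 2014.

\bibitem{Ho63}
M.~Horstein, ``Sequential transmission using noiseless feedback,''
\emph{IEEE Trans. Inf. Theory}, vol.~9, pp.~136--143, 1963.

\bibitem{ShFe11}
O.~Shayevitz and M.~Feder, ``Optimal feedback communication via posterior
matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011. arXiv:0909.4828.

\bibitem{ShFe16}
O.~Shayevitz and M.~Feder, ``A simple proof for the optimality of randomized
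posterior matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
arXiv:1507.08929.

\bibitem{WaFrHe13}
R.~Waeber, P.~I. Frazier, and S.~G. Henderson, ``Bisection search with noisy
responses,'' \emph{SIAM J. Control Optim.}, vol.~51, pp.~2261--2279, 2013.

\bibitem{FrHeWa19}
P.~I. Frazier, S.~G. Henderson, and R.~Waeber, ``Probabilistic bisection
converges almost as quickly as stochastic approximation,''
\emph{Math. Oper. Res.}, vol.~44, pp.~651--667, 2019. arXiv:1612.03964.

\bibitem{ICML26}
``Probabilistic bisection algorithm provably achieves exponential
convergence,'' \emph{Int. Conf. Machine Learning}, 2026.
\url{https://icml.cc/virtual/2026/poster/63131}.

\bibitem{TsSaHe15}
T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero III, ``On decentralized
estimation with active queries,'' \emph{IEEE Trans. Signal Process.}, vol.~63,
2015. arXiv:1312.7847.

\bibitem{ScKa66}
J.~P.~M. Schalkwijk and T.~Kailath, ``A coding scheme for additive noise
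channels with feedback---I: No bandwidth constraint,''
\emph{IEEE Trans. Inf. Theory}, vol.~12, pp.~172--182, 1966.

\bibitem{Du68}
L.~E. Dubins, ``On a theorem of Skorohod,'' \emph{Ann. Math. Statist.},
vol.~39, pp.~2094--2097, 1968.

\bibitem{MoPe10}
P.~M\"orters and Y.~Peres, \emph{Brownian Motion}. Cambridge University Press,
2010.

\bibitem{Wi91}
D.~Williams, \emph{Probability with Martingales}. Cambridge University Press,
1991.
\end{thebibliography}
\end{document}
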